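# The Almost Sure Consensus Rate of Linear Agents on Large, Sparse, Randomly Rewired Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear agents are coupled diffusively through a sparse network that is redrawn independently at every switching instant, with a law that does not depend on the labels of the agents. The graphs may be directed or disconnected, and the dwell times are bounded but need not be small. For graphs that converge locally, this paper determines the limit of the almost sure exponential rate of the disagreement as the number of agents grows. The limit is obtained by minimizing, over $p\in(0,2]$, a $p$-th moment growth rate of a branching process of single-agent matrices. The formula holds for every system matrix and gain matrix unless the dwell time is concentrated on a finite set of resonant values. There is no exception for positive modal gains. When the limit is nonzero, its sign decides consensus in all large networks. The minimum need not be at $p=2$. On undirected Erdős–Rényi graphs of mean degree $c\ge2$, redrawn with period $h$, scalar gains overcome instability rates up to exactly $c\theta/h$, where $\theta$ is the fraction of nodes in the giant component. Mean square consensus already fails above $c/(2h)$.

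**Keywords:** Consensus, Multi-agent system, Random network, Lyapunov exponent.

## 1. Introduction

Unstable agents reach consensus only if the network removes disagreement faster than their dynamics create it. Ong and Canyakmaz (2022) study this competition for general linear agents by placing a modal gain matrix in the compensator of Scardovi and Sepulchre (2009). They find the exact gain threshold for arbitrary switching among connected undirected graphs. For strongly connected directed graphs with a dwell time, they show that a large gain suffices. Their threshold is set by the worst graph and, on paths, grows as the square of the number of agents. Their simulation, however, draws the graphs and dwell times at random. This raises the question of the exact threshold under random switching.

For integrator agents, almost sure consensus over random networks is a matter of connectivity (Hatano and Mesbahi, 2005; Tahbaz-Salehi and Jadbabaie, 2008). For unstable agents it depends on the value of a Lyapunov exponent of a product of large noncommuting matrices. Existing criteria avoid this exponent by assuming fast switching (Belykh et al., 2004; Stilwell et al., 2006), by assuming commuting Laplacians (Zhang and Strogatz, 2021; Jeter et al., 2026), or by using the mean square rate instead (Porfiri, 2011). Fagnani and Zampieri (2008) compare the mean square rate with the Lyapunov exponent for randomized averaging.

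This paper finds the large-network limit of the exponent itself. The graphs are assumed sparse, locally convergent, independent in time and randomly labeled. Randomly relabeled paths and grids, random regular graphs and sparse Erdős–Rényi graphs are all covered. Under a nonresonance condition on the bounded dwell times, Theorem 2 gives the limit for any system and gain matrices. Corollary 1 gives the threshold for the gains of Ong and Canyakmaz, for directed and undirected graphs alike. Corollary 2 shows that the mean square criterion can underestimate the tolerable instability by a factor approaching two, however large the network.

The closest earlier work is in statistical physics. Cook and Derrida (1990) used an analogy with directed polymers on trees to predict a formula of this kind for products of large sparse matrices with independent scalar entries. The scalar tree model was solved rigorously by Buffet et al. (1993) and Derrida et al. (1993), and matrix cascades were studied by Buraczewski et al. (2014). A network of $m$ agents resembles a tree for only about $\log m$ switches, whereas its exponent is defined by letting time go to infinity first. The proof below bridges this gap for matrix weights that can cancel. It borrows the change of measure along a line of descent from branching random walks (Lyons, 1997) and an irreducibility argument from Feng (2009).

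Section 2 sets up the model, and Section 3 introduces a branching process whose growth is bounded in Section 4. Section 5 proves the main result. Special cases, examples and conclusions are in Sections 6, 7 and 8. Two lemmas are proved in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces, $^*$ is the conjugate transpose, $\rho$ is the spectral radius and $\otimes$ is the Kronecker product. The $n\times n$ blocks of a matrix $P$ are $P_{ij}$. The letter $v$ denotes a unit row vector in $\mathbb C^n$. Constants $C$ may change from line to line.

## 2. Preliminaries

Consider the multi-agent system
$$\dot x_i=Ax_i+\Phi\sum_{j=1}^m\alpha_{ij}(t)(x_j-x_i),\qquad x_i\in\mathbb R^n,\quad i=1,\dots,m. \tag{1}$$
The nonzero weights lie in a fixed compact subset of $(0,1]$, and $\mathcal L$ is the Laplacian matrix. The state $x_i$ may include a controller state. System (1) also arises from agents $\dot w_i=Aw_i+Bu_i$ with
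$$\dot\zeta_i=(A+BK)\zeta_i+\Phi\sum_j\alpha_{ij}(t)(\zeta_j-\zeta_i+w_i-w_j),\qquad u_i=K\zeta_i,$$
on setting $x_i=w_i-\zeta_i$. If $A+BK$ is Hurwitz, exponential consensus of the $x_i$ gives that of the $w_i$ (Ong and Canyakmaz, 2022).

The network switches at times $0=t_0<t_1<\cdots$ as follows.

**(A1)** The *modes* $\omega_k=(\sigma_k,h_k)$ are independent and identically distributed, with a law that does not depend on $m$. The type $\sigma_k$ takes finitely many values, each with positive probability. The dwell time $h_k=t_k-t_{k-1}\in(0,\bar h]$ is independent of $\sigma_k$. Given the modes, the graph on $[t_{k-1},t_k)$ is an independent copy of a possibly random graph $G_m^{\sigma_k}$. The agents are assigned to its nodes by an independent uniform permutation.

The permutation is redundant if the law of $G_m^\sigma$ is already invariant under relabeling. Expectation given all the modes is written $\mathbb E_\omega$. Let $d_i$ and $\mathcal B_r(i)$ be the degree of node $i$ and the ball of radius $r$ around it, with edge directions ignored.

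**(A2)** For each $s\ge1$ there is $C$ such that a uniformly chosen node $o$ of $G_m^\sigma$ satisfies $\mathbb Ee^{sd_o}\le C$ and $\mathbb E|\mathcal B_r(o)|^s\le C^r$ for all $m,r,\sigma$.

**(A3)** Each sequence $G_m^\sigma$ converges locally in probability to a random rooted graph $(G^\sigma,o)$. For some $\sigma$, the root has an in-neighbor with positive probability.

Local convergence (Benjamini and Schramm, 2001) means that $\frac1m\sum_if(G_m^\sigma,i)\to\mathbb Ef(G^\sigma,o)$ in probability for every bounded continuous $f$. Here two rooted graphs are close if large balls around their roots are isomorphic with close weights.

Graphs of bounded degree satisfy (A2), and every deterministic sequence of them has a locally convergent subsequence. Erdős–Rényi graphs with edge probability $c/m$, directed or not, satisfy (A2) because their balls are dominated by Galton–Watson trees with binomial offspring of bounded mean. They converge locally to Poisson Galton–Watson trees (van der Hofstad, 2024).

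The following known facts are used.

- **(P1)** An integrable subadditive process over an independent, identically distributed sequence, divided by its length, converges almost surely to the infimum of its normalized means (Kingman, 1973).
- **(P2)** For independent, identically distributed block triangular matrices that are bounded together with their inverses, the top Lyapunov exponent is the largest of those of the diagonal blocks (Furstenberg and Kifer, 1983).
- **(P3)** If a complex bilinear map $\ell^p\times\ell^p\to L^p$ has norm at most $2m^{-1/p}$ for $p=1,2$, the same bound holds for $1<p<2$ (Bergh and Löfström, 1976, Theorems 4.4.1 and 5.1.1).
- **(P4)** If a martingale $N_j$ starts at $0$, its increments have second moments at most $C$, and $0<c_1\le c_2\le\cdots$, then $\mathbb P(|N_j|\ge c_j\text{ for some }j)\le C\sum_jc_j^{-2}$ (Chow, 1960).

Let $Y$ be the space of row vectors $y=(y_1,\dots,y_m)$ with $y_i\in\mathbb C^n$ and $\sum_iy_i=0$. It is invariant under right multiplication by the transition matrix $\Psi(t)$ of (1). The norm $\|\Psi(t)\|_Y$ of this action is the largest distance from consensus at time $t$ over initial states of norm one. By (P1), the *consensus exponent*
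$$\Lambda_m=\lim_{t\to\infty}\frac1t\log\|\Psi(t)\|_Y$$
exists almost surely and is not random.

If $\Lambda_m<0$, then almost surely every solution reaches consensus exponentially. If $\Lambda_m>0$, then almost surely the initial states with bounded disagreement form a proper subspace.

## 3. The Branching Model

For a graph and a dwell time $h$, let
$$X=I\otimes A-\mathcal L\otimes\Phi,\qquad T=\sum_{l\ge0}h^lX^l/l!.$$
On a limit graph $(G^\sigma,o)$, write $R_j=T_{oj}$ for the blocks in the row of the root.

The branching model consists of particles $u$ carrying matrices $\Pi_u$. Generation $0$ has one particle, carrying $I_n$. Given the modes, each particle $u$ of generation $k-1$ draws an independent copy of $(G^{\sigma_k},o)$ and forms the $R_j$ with $h=h_k$. It has one child for each node $j$, carrying $\Pi_uR_j$. With sums taken over generation $k$, written $|u|=k$, define
$$Z_k(p)=\sum_{|u|=k}\|\Pi_u\|^p,\qquad Z_k(p,v)=\sum_{|u|=k}\|v\Pi_u\|^p,\qquad M_k=\sum_{|u|=k}\Pi_u\Pi_u^*,$$
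and let $S_k(p)=\mathbb E_\omega Z_k(p)$ and $S_k(p,v)=\mathbb E_\omega Z_k(p,v)$.

Let $T_k$ be the transition matrix of (1) over $[t_{k-1},t_k)$. The first lemma compares the network with this model over a fixed number of switches. It also holds for complex $A$ and $\Phi$.

**Lemma 1.** *Suppose (A1)–(A3) hold. Fix $k\ge1$ and $p>0$, and let $P=T_1\cdots T_k$ and $H=PP^*$.*

1. *The series for the $R_j$ converge almost surely, and $\sum_jR_j=e^{hA}$.*
2. *Every $\mathbb E_\omega$-moment of $\sum_j\|P_{1j}\|^p$, $\|(H^{-1})_{11}\|$, $\|(H_{11})^{-1}\|$, $Z_k(p)$ and $\|M_k^{-1}\|$ is bounded uniformly in $m$ and the modes.*
3. *Given the modes, $\sum_j\|P_{1j}\|^p\to Z_k(p)$ and $H_{11}\to M_k$ in distribution as $m\to\infty$.*
4. *$\mathbb E\|H_{12}\|^2\to0$ as $m\to\infty$.*

For $p\le2$ one has $Z_k(p,v)\ge(vM_kv^*)^{p/2}$. Applying Lemma 1 one generation at a time therefore gives, for each $p_1\in(0,2)$, a constant $C\ge1$ with
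$$S_k(p)\le C^k\quad(p_1/2\le p\le3),\qquad S_k(p,v)\ge C^{-k}\quad(0<p\le2). \tag{2}$$
The process $\log S_k(p)$ is subadditive. By (P1), the limit
$$\psi(p)=\lim_{k\to\infty}\frac1k\log S_k(p)=\inf_k\frac1k\mathbb E\log S_k(p) \tag{3}$$
exists almost surely, and it is finite for $0<p\le 2$.

Choose a complex basis in which $A$ and $\Phi$ are block triangular and no diagonal pair $(A_b,\Phi_b)$ has a nontrivial common invariant subspace. Let $\psi_b$ be the function (3) for the pair $(A_b,\Phi_b)$. The last assumption excludes resonances between the agents and the dwell time.

**(A4)** For each pair with $\Phi_b\ne0$, no nontrivial subspace of row vectors is almost surely invariant under all the $R_j$. Moreover, with positive probability, $R_o$ is invertible and some other $R_j$ is nonzero. Both probabilities include the choice of the mode.

**Lemma 2.** *Suppose (A1)–(A3) hold. There is a finite set $E\subset(0,\bar h]$, not depending on the law of $h_1$, such that (A4) holds whenever $\mathbb P(h_1\notin E)>0$. If all pairs are scalar with $\Phi_b>0$, then (A4) always holds.*

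In particular, (A4) holds for all $A$ and $\Phi$ when the dwell time has a density.

## 4. Growth of the Branching Model

In this section (A1)–(A4) hold and $(A,\Phi)$ is a single diagonal pair, of size $n$, with $\Phi\ne0$. Let
$$\chi=\inf_{0<p\le2}\frac{\psi(p)}p,\qquad\psi_k(p,v)=\frac1k\mathbb E\log S_k(p,v).$$

**Lemma 3.** *Let $V_k(v)$ be either $Z_k(2,v)$ or $S_k(p,v)$ with $0<p\le2$, and let $a_k=\inf_v\mathbb E\log V_k(v)$. Then $a_k/k$ converges to the finite number $a=\sup_ka_k/k$. If there are $c>0$ and $g$ such that $\inf_v\mathbb P(V_k(v)\ge e^{gk})\ge c$ for infinitely many $k$, then $a\ge g$.*

**Proof:** Let $\mathcal F_k$ be generated by the first $k$ modes and, in the case of $Z_k$, the first $k$ generations. Given $\mathcal F_k$, the ratio $V_{k+l}(v)/V_k(v)$ is an average, with known weights, of variables each distributed as $V_l(v')$ for some unit $v'$. Jensen's inequality gives
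$$\mathbb E[\log V_{k+l}(v)-\log V_k(v)\mid\mathcal F_k]\ge a_l. \tag{4}$$
So $a_k$ is superadditive, and $a_k\le Ck$ by (2). This proves the first claim.

By Lemma 1 and Jensen's inequality, the ratio and its reciprocal have bounded conditional means for fixed $l$. Since $\log^2x\le x+1/x$, the increment in (4) has bounded second moment.

Fix $\epsilon>0$ and $l$ with $a_l\ge(a-\epsilon)l$. By (4), $\log V_{jl}(v)$ is at least $ja_l$ plus a martingale of variance $O(j)$. Hence the negative part of $\frac1k\log V_k(v)-(a-\epsilon)$ tends to zero in mean, uniformly in $v$. If $g>a$, then along the given values of $k$,
$$a_k/k\ge a-\epsilon+c(g-a)-o(1).$$
This is impossible for $\epsilon<c(g-a)$. $\square$

**Lemma 4.** *For each $p_1\in(0,2)$, $\psi_k(p,v)\to\psi(p)$ uniformly in $v$ and $p\in[p_1,2]$. Moreover, $\psi(p)/p\to\infty$ as $p\downarrow0$.*

**Proof:** Let $U_l$ be the smallest subspace that almost surely contains every $v\Pi_u$ with $|u|\le l$. The vectors $z$ such that $zR_j\in U_{l+1}$ for all $j$ almost surely form a subspace. By independence, it contains $U_l$. Thus $U_{l+1}=U_l$ only if $U_l$ is invariant, and (A4) gives $U_{n-1}=\mathbb C^n$. By continuity and compactness, for fixed $p$ there is $c>0$ such that
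$$\sum_{l<n}\mathbb E\sum_{|u|=l}|v\Pi_uw|^p\ge c \tag{5}$$
for all $v$ and all unit columns $w$.

Put $f_l(D)=\mathbb E\sum_{|u|=l}\|v\Pi_uD\|^p$ for a matrix $D$. Taking $w$ to be a leading left singular vector of $D$ gives $\sum_{l<n}f_l(D)\ge c\|D\|^p$.

Let $S_k^{(l)}(p)$ be $S_k(p)$ computed from the modes $\omega_{l+1},\dots,\omega_{l+k}$. For $l<n$, the ratio $\xi_l=S_{l+k}(p,v)/S_k^{(l)}(p)$ lies in $[0,C^n]$. Since the modes are independent and identically distributed,
$$\sum_{l<n}\mathbb E\xi_l=\mathbb E\,\frac{\mathbb E_\omega\sum_{|u|=k}\sum_{l<n}f_l(\Pi_u)}{S_k(p)}\ge c.$$
So $\mathbb P(\xi_l\ge c/(2n))\ge c/(2nC^n)$ for some $l<n$. Also $S_k(p,v)\ge C^{-n}S_{k+l}(p,v)$.

By (3), Lemma 3 now applies with any $g<\psi(p)$. Since $S_k(p,v)\le S_k(p)$, it follows that $\psi_k(p,v)\to\psi(p)$ uniformly in $v$, and that
$$\psi(p)=\sup_k\inf_v\psi_k(p,v). \tag{6}$$
The functions $\psi_k(\cdot,v)$ are convex, so by (2) they have a common Lipschitz constant on $[p_1,2]$. The convergence is therefore uniform in $p$ as well.

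For the second claim, let $N(v)$ count the particles of generation $n$ with $v\Pi_u\ne0$. Every such nonzero vector has a nonzero child, because $M_1$ is invertible. Hence $N(v)\ge1$.

Consider the vectors $z$ such that, almost surely on the event that $R_o$ is invertible, $zR_j=0$ for all $j\ne o$. By (A4) they form a proper subspace. By (5), with positive probability some $v\Pi_u$ with $|u|<n$ lies outside it. That particle has two nonzero children with positive probability, so $\mathbb P(N(v)\ge2)>0$.

The function
$$\frac1n\mathbb E\log\mathbb E_\omega\sum_{|u|=n}\min\{\|v\Pi_u\|,1\}^p$$
is continuous in $v$ and at most $\psi_n(p,v)$. As $p\downarrow0$ it increases to $\frac1n\mathbb E\log\mathbb E_\omega N(v)>0$. By compactness, it exceeds a positive constant for all $v$ and all small $p$. By (6), so does $\psi(p)$. $\square$

**Theorem 1.** *Under the assumptions of this section,*
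$$\lim_{k\to\infty}\frac1k\inf_v\mathbb E\log Z_k(2,v)\ge2\chi.$$

**Proof:** *Step 1: an exponent for each direction.* Fix $\epsilon\in(0,1)$. By Lemma 4, choose $p_1\in(0,2)$ with $\psi(p_1)/p_1>\psi(2)/2+1$. Then choose $k$ such that every $\phi_v=\psi_k(\cdot,v)$ satisfies
$$\frac{\phi_v(p)}p\ge\chi-\epsilon\ \text{ on }[p_1,2],\qquad\frac{\phi_v(p_1)}{p_1}-\frac{\phi_v(2)}2\ge1. \tag{7}$$
For $p\in[p_1,2]$ and $x>0$,
$$x^p(1+\log^2x)\le C(x^{p_1/2}+x^3). \tag{8}$$
Together with (2), this permits differentiation of $\phi_v$ under the expectations.

The function $\eta_v(p)=\phi_v(p)-p\phi_v'(p)$ is continuous and nonincreasing, and $(\phi_v/p)'=-\eta_v/p^2$. So (7) implies $\eta_v(p_1)\ge p_1$. Put $\delta=\epsilon p_1/2$, and let $p(v)$ be the largest $p\in[p_1,2]$ with $\eta_v(p)\ge\delta$. This is a Borel function of $v$. Either $p(v)=2$ or $\eta_v(p(v))=\delta$. In both cases, at $p=p(v)$,
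$$\eta_v\ge\delta,\qquad2\phi_v'+\eta_v=\frac{2\phi_v}p-\Big(\frac2p-1\Big)\eta_v\ge2\chi-3\epsilon. \tag{9}$$

*Step 2: a change of measure.* Discard particles with $v\Pi_u=0$. For $|u|=k$, set
$$q_u=\|v\Pi_u\|^{p(v)}/S_k(p(v),v).$$
Then $\mathbb E_\omega\sum q_u=1$, and $\mathbb E_\omega(\sum q_u)^2\le C$ by Lemma 1 and (2). Direct calculation and (9) give
$$\mathbb E\sum q_u\log q_u=-k\eta_v\le-k\delta,\qquad\mathbb E\sum q_u\log\frac{\|v\Pi_u\|^2}{q_u}\ge k(2\chi-3\epsilon). \tag{10}$$
By (8), the same sums with squared logarithms are bounded uniformly in $v$.

Call generation $jk$ *level* $j$. Each particle $z$ of level $j$ assigns weights $q$ to its descendants of level $j+1$ by the same rule, using its own direction $v\Pi_z/\|v\Pi_z\|$ and the next $k$ modes. Let $Q_u$ be the product of these weights along the ancestry of $u$.

For fixed $l$, the formula $\hat{\mathbb E}f=\mathbb E\sum_{|u|=lk}Q_uf(u)$ defines a probability law for a line of descent $u_0,\dots,u_l=u$. Under this law, and given the earlier directions and increments along the line, the next increments of $\log Q_{u_j}$ and $\log(\|v\Pi_{u_j}\|^2/Q_{u_j})$ have the means in (10), evaluated at the current direction. Their second moments are bounded.

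Call $u$ *good* if
$$Q_{u_j}\le e^{r-jk\delta/2}\quad(0\le j\le l),\qquad\|v\Pi_u\|^2\ge Q_ue^{lk(2\chi-4\epsilon)}.$$
By (P4), the first condition has probability at least $3/4$ for a large $r$ that does not depend on $l$ or $v$. By Chebyshev's inequality, so does the second for all large $l$, uniformly in $v$. Thus $\Xi=\sum_{u\text{ good}}Q_u$ satisfies $\mathbb E\Xi\ge1/2$.

*Step 3: the second moment.* In $\Xi^2$, group pairs of distinct particles by the level $j<l$ of their last common ancestor $z$. Given the modes, distinct subtrees starting at level $j+1$ are independent, and their total weights have mean one. These pairs therefore contribute at most
$$C\,\mathbb E\sum_{|z|=jk}Q_z^2\,\mathbf 1\{Q_z\le e^{r-jk\delta/2}\}\le Ce^{r-jk\delta/2}.$$
The diagonal terms contribute at most $e^r$. Summing over $j$ bounds $\mathbb E\Xi^2$ uniformly in $l$ and $v$.

The Paley–Zygmund inequality now bounds $\mathbb P(\Xi\ge1/4)$ away from zero. On this event, $Z_{lk}(2,v)\ge\frac14e^{lk(2\chi-4\epsilon)}$. Lemma 3 applies with $g=2\chi-5\epsilon$, and $\epsilon$ is arbitrary. $\square$

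## 5. Consensus under Random Rewiring

**Theorem 2.** *Suppose (A1)–(A4) hold. Then*
$$\lim_{m\to\infty}\Lambda_m=\Lambda:=\frac1{\mathbb Eh_1}\,\max_b\ \inf_{0<p\le2}\frac{\psi_b(p)}p. \tag{11}$$
*If $\Lambda<0$, then for all large $m$, system (1) almost surely reaches consensus exponentially from every initial state. If $\Lambda>0$, then for all large $m$, almost surely the disagreement is unbounded for all initial states outside a proper subspace.*

**Proof:** By (P2), it suffices to treat one diagonal pair. If $\Phi_b=0$, the pair is scalar and both sides equal $\operatorname{Re}A_b$. Otherwise Section 4 applies.

Let $\chi_m=\Lambda_m\mathbb Eh_1$. Reversing the order of independent, identically distributed factors does not change the law of their product. Hence
$$\chi_m=\lim_{k\to\infty}\frac1k\mathbb E\log\|T_1\cdots T_k\|_Y.$$
It remains to show that $\chi_m\to\chi$. Fix $k$, and let $P$ and $H$ be as in Lemma 1. Given the modes, their laws are invariant under simultaneous permutation of block rows and columns.

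*Upper bound.* Fix $p\in(0,2]$. For $\xi,\beta\in\mathbb C^m$ with $\sum_i\xi_i=0$ and a uniform permutation $\pi$,
$$\mathbb E\Big|\sum_i\xi_{\pi(i)}\beta_i\Big|^p\le\frac4m\sum_i|\xi_i|^p\sum_i|\beta_i|^p. \tag{12}$$
For $p\le1$ this follows from subadditivity of $x^p$. For $p>1$, extend the bilinear map to all $\xi$ by subtracting the average of $\xi$. Its norm is at most $2/m$ for $p=1$. For $p=2$ it is at most $(m-1)^{-1/2}$, since a zero-sum $\xi$ has $\mathbb E\xi_{\pi(i)}\bar\xi_{\pi(j)}=-\|\xi\|^2/(m(m-1))$ for $i\ne j$. Now (P3) gives (12).

Apply (12) to the scalar entries of $(yP)_j=\sum_iy_iP_{ij}$ and sum over $j$. Permutation invariance gives, for $y\in Y$,
$$\mathbb E_\omega\sum_j\|(yP)_j\|^p\le C_n\,s_{k,m}\sum_i\|y_i\|^p,\qquad s_{k,m}=\mathbb E_\omega\sum_j\|P_{1j}\|^p,$$
where $C_n$ depends only on $n$.

Iterate this over successive groups of $k$ factors, still given the modes, and sum over a basis of $Y$. Norms on $Y$ are equivalent for fixed $m$, so Jensen's inequality yields
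$$pk\chi_m\le\log C_n+\mathbb E\log s_{k,m}.$$
By Lemma 1, $s_{k,m}$ is bounded and converges to $S_k(p)$. Letting $m\to\infty$ and then $k\to\infty$ gives $\limsup_m\chi_m\le\psi(p)/p$. Hence $\limsup_m\chi_m\le\chi$.

*Lower bound.* For $y\in Y$ with $\|y\|=1$, write
$$\|yP\|^2=D+\Delta,\qquad D=\sum_iy_iH_{ii}y_i^*,\qquad\Delta=\sum_{i\ne j}y_iH_{ij}y_j^*.$$
All cancellation between agents is in $\Delta$. This term is small uniformly in $y$, as follows.

It is a sum of $n^2$ terms $\sum_{i\ne j}\xi_iK_{ij}\beta_j$, where $\xi,\beta$ have zero sum and norm at most one, and $K_{ij}$ is a fixed entry of $H_{ij}$. Expand the squared modulus of such a term, and group the quadruples $(i,j,i',j')$ by their pattern of coincidences. On each pattern, $\mathbb EK_{ij}\bar K_{i'j'}$ is constant, with modulus at most $\mathbb E\|H_{12}\|^2$.

By inclusion–exclusion, the sum of $\xi_i\beta_j\bar\xi_{i'}\bar\beta_{j'}$ over a pattern is a fixed linear combination of sums in which only equalities are imposed. Each of these sums factors. A factor containing one vector vanishes, and a factor containing two or more has modulus at most one. Therefore
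$$\mathbb E|\Delta|^2\le C_n\mathbb E\|H_{12}\|^2\longrightarrow0. \tag{13}$$

Next let $E_1=\mathbb E(H^{-1})_{11}$ and $E_2=\mathbb E(H^{-1})_{12}$. Positivity gives $\|E_2\|\le\|E_1\|$. Since $\sum_iy_i=0$,
$$\mathbb E\|yP\|^{-2}\le\mathbb E\,yH^{-1}y^*=\sum_iy_i(E_1-E_2)y_i^*\le C.$$
Using $\log(1+x)\le\sqrt x$, the Cauchy–Schwarz inequality and (13),
$$\mathbb E\log D-\mathbb E\log\|yP\|^2\le\big(\mathbb E|\Delta|\;\mathbb E\|yP\|^{-2}\big)^{1/2}\longrightarrow0$$
uniformly in $y$.

Concavity of the logarithm, with weights $\|y_i\|^2$, gives
$$\mathbb E\log D\ge\inf_v\mathbb E\log vH_{11}v^*.$$
If $v_m\to v$, Lemma 1 shows that $\log v_mH_{11}v_m^*$ is uniformly integrable and converges in distribution to $\log Z_k(2,v)$. Put $a_k=\inf_v\mathbb E\log Z_k(2,v)$. By compactness of the unit sphere,
$$\inf_{y\in Y,\ \|y\|=1}\mathbb E\log\|yP\|^2\ge a_k-o(1)\qquad(m\to\infty). \tag{14}$$

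Because (14) holds for every $y$, it can be applied conditionally to each successive group of $k$ factors, for all time and with $m$ fixed. Thus $2k\chi_m\ge a_k-o(1)$. Letting $m\to\infty$ and then $k\to\infty$, Theorem 1 gives $\liminf_m\chi_m\ge\chi$. $\square$

**Remark 1.** Equations (3) and (6) give convergent upper and lower bounds for $\psi_b$ from finitely many generations. By convexity, the infimum in (11) is attained at $p=2$ exactly when $2\psi_b'(2-)\le\psi_b(2)$. Otherwise a moment of lower order sets the rate.

## 6. Special Classes of Gains and Graphs

The gains of Ong and Canyakmaz (2022) have the form $\Phi=Q\operatorname{diag}\{\gamma_1,\dots,\gamma_n\}Q^{-1}$ with $\gamma_b>0$. Here $Q^{-1}AQ$ is in Jordan form, with diagonal entries $\lambda_1,\dots,\lambda_n$.

**Corollary 1.** *Suppose (A1)–(A3) hold and $\Phi$ has this form. Then $\Lambda_m\to\max_b\{\operatorname{Re}\lambda_b-\varrho(\gamma_b)\}$, where*
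$$\varrho(\gamma)=\sup_{1\le p\le2}\frac{-\mathbb E\log\kappa(p,\gamma)}{p\,\mathbb Eh_1},\qquad\kappa(p,\gamma)=\lim_{m\to\infty}\frac1m\mathbb E_\omega\sum_{i,j}W_{ij}^p,$$
*and $W=\exp(-\gamma h_1\mathcal L(G_m^{\sigma_1}))$.*

**Proof:** The diagonal pairs are $(\lambda_b,\gamma_b)$, so (A4) holds by Lemma 2. For scalars, $S_k(p)$ is a product of one-generation factors. By Lemma 1,
$$\psi_b(p)=p\operatorname{Re}\lambda_b\,\mathbb Eh_1+\mathbb E\log\kappa(p,\gamma_b).$$
Since $W$ is stochastic, $\kappa(p,\gamma)\ge1=\kappa(1,\gamma)$ for $p<1$. These values of $p$ can therefore be dropped from (11). $\square$

**Corollary 2.** *Let the network be an undirected Erdős–Rényi graph with unit weights and edge probability $c/m$, where $c\ge2$, redrawn independently with constant dwell time $h$. Let $\Phi=\gamma I_n$, let $a$ be the largest real part of an eigenvalue of $A$, and let $\theta>0$ solve $1-\theta=e^{-c\theta}$.*

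1. *If $ah<c\theta$, then $\Lambda<0$ for all sufficiently large $\gamma$.*
2. *If $ah>c\theta$, then $\Lambda>0$ for every $\gamma>0$.*
3. *If $ah>c/2$, then mean square consensus fails for every $\gamma>0$ and all large $m$.*

**Proof:** The size of the component of a uniform node converges in distribution to the size $N\le\infty$ of a Poisson Galton–Watson tree with mean offspring $c$. It is standard that
$$\mathbb P(N<\infty)=1-\theta,\qquad\mathbb E[N\mid N<\infty]=\frac1{1-c(1-\theta)}.$$
For $c\ge2$ one has $c^2/(1+c)\ge\log(1+c)$, which gives $\theta\ge c/(1+c)$. So the conditional mean is at most $1/(1-\theta)$.

For $p\ge1$, the $p$-th powers of a probability vector on $N$ points sum to at least $N^{1-p}$. Jensen's inequality then gives $\kappa(p,\gamma)\ge(1-\theta)^p$. Thus $\varrho(\gamma)\le c\theta/h$, which proves part 2.

Let $f$ be row $o$ of $W$. The sum of $(f_i-f_j)^2$ over the edges is
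$$f\mathcal Lf^*\le\sup_{\lambda\ge0}\lambda e^{-2\gamma h\lambda}\le1/(\gamma h).$$
Suppose the component of $o$ has at least $N_0$ nodes. Take a connected set of $N_0$ nodes containing a maximizer of $f$. Some node of this set has $f_i\le1/N_0$. Summing along a path to it gives
$$\max_jf_j\le1/N_0+\sqrt{N_0/(\gamma h)}.$$
For $p>1$ it follows that $\limsup_{\gamma\to\infty}\kappa(p,\gamma)\le\mathbb P(N<N_0)+N_0^{1-p}$. Letting $N_0\to\infty$ and then $p\downarrow1$ shows that $\varrho(\gamma)\to c\theta/h$. This proves part 1.

For part 3, start from $z\otimes e$, where $z\ne0$ has zero sum and $e$ is an eigenvector of $A$ whose eigenvalue has real part $a$. By permutation invariance, each interval multiplies the mean squared disagreement by
$$e^{2ah}\,\frac{\mathbb E\operatorname{tr}W^2-1}{m-1}.$$
The trace is at least the number of isolated nodes, so this factor has lower limit at least $e^{2ah-c}>1$. The real or imaginary part gives a real solution that is unbounded in mean square. $\square$

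**Corollary 3.** *Suppose (A1)–(A4) hold with one graph type and a constant dwell time $h$, and that the rooted limit graph is nonrandom and has bounded degree. With $R_j$ formed from the whole pair $(A,\Phi)$,*
$$\Lambda=\frac1{2h}\log\rho\Big(\sum_jR_j\otimes R_j\Big).$$
*If the graph is undirected and $\nu$ is the spectral measure of its Laplacian at the root, then*
$$\sum_jR_j\otimes R_j=\int e^{h(A-\lambda\Phi)}\otimes e^{h(A-\lambda\Phi)}\,\nu(d\lambda).$$

**Proof:** The branching model is deterministic, so $S_k(p)^{1/p}$ is nonincreasing in $p$. Each infimum in (11) is therefore at $p=2$.

For a diagonal pair, $Z_k(2)$ is within a factor $n$ of $\operatorname{tr}M_k$. The matrix $M_k$ is the $k$-th iterate at $I$ of the positive map $\Sigma\mapsto\sum_jR_j\Sigma R_j^*$. So $e^{\psi_b(2)}$ is the spectral radius of that map.

The map for the whole pair is block triangular, with diagonal blocks indexed by $(b,b')$. By the Cauchy–Schwarz inequality, block $(b,b')$ has spectral radius at most $e^{(\psi_b(2)+\psi_{b'}(2))/2}$. This proves the first formula. The second follows by applying the spectral theorem to $(T(I\otimes\Sigma)T^*)_{oo}$. $\square$

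Paths, rings, square grids, perfect matchings and random regular graphs with unit weights have such limits.

## 7. Numerical Examples

The values below are evaluations of the formulas, not simulations.

First take $\Phi=\gamma I_n$, $h=1$, and an $A$ whose eigenvalues have largest real part $0.1$. Let the agents be placed at random on a path with unit weights. The measure $\nu$ is the law of $2-2\cos\varphi$ for uniform $\varphi$, so
$$\Lambda=0.1+\tfrac12\log\big(e^{-4\gamma}I_0(4\gamma)\big),$$
where $I_0$ is the modified Bessel function. The critical gain is about $0.053$. Under arbitrary switching among the same paths, the threshold of Ong and Canyakmaz is $0.1/(2-2\cos(\pi/m))\approx0.01m^2$.

Next take Erdős–Rényi graphs with $c=3$ and $h=1$, so that $c\theta\approx2.82$. For $1.5<a<2.82$, a large scalar gain gives almost sure exponential consensus in all large networks, although no scalar gain gives mean square consensus.

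Finally, take random perfect matchings with unit weights, $h=\pi/2$ and
$$A=\begin{bmatrix}-0.1&1\\-1&-0.1\end{bmatrix},\qquad\Phi=\begin{bmatrix}0&0\\4&0\end{bmatrix}.$$
Every fixed undirected graph, including the averaged one, has exponent $-0.1$. Here $\nu$ gives equal mass to $0$ and $2$, and $e^{h(A-\lambda\Phi)}=e^{-0.1h}F_\lambda$ with
$$F_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F_2=\begin{bmatrix}0&-1/3\\3&0\end{bmatrix}.$$
These matrices have no common eigenvector and $F_0\pm F_2$ are invertible, so (A4) holds. The eigenvalues of $\frac12(F_0\otimes F_0+F_2\otimes F_2)$ are $\pm1$ and $\pm5/3$. Hence
$$\Lambda=-0.1+\tfrac1\pi\log\tfrac53\approx0.063,$$
and random rewiring destroys consensus in all large networks.

## 8. Conclusions

For sparse, locally convergent networks that are redrawn independently and without regard to labels, with bounded nonresonant dwell times, the almost sure consensus exponent converges to (11). The formula needs neither fast switching nor commuting or symmetric Laplacians, and it can differ from the mean square rate even in the limit. The proof gives no explicit rate of convergence in $m$ and does not decide the case $\Lambda=0$. Networks whose links persist from one interval to the next are not covered.

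## 9. Appendix

**Proof of Lemma 1:** Write $[\xi]_s=(\mathbb E_\omega|\xi|^s)^{1/s}$ for $s\ge1$. For a finite graph, let $N$ be the symmetric matrix with $N_{ii}=1+d_i$, $N_{ij}=1$ for adjacent nodes, and zeros elsewhere. Its row sums are $\beta_i=1+2d_i$, and $\|X_{ij}\|\le c_0N_{ij}$ with $c_0=\max\{\|A\|,\|\Phi\|\}$.

The Markov chain with transition probabilities $N_{ij}/\beta_i$ has invariant measure $\beta$. The row sum $(N^l\mathbf 1)_i$ is the mean of $\beta_{i_0}\cdots\beta_{i_{l-1}}$ along this chain started at $i_0=i$. Jensen's inequality, the arithmetic–geometric mean inequality and invariance give
$$\sum_i(N^l\mathbf 1)_i^s\le\sum_i\beta_i(N^l\mathbf 1)_i^s\le\sum_i\beta_i^{ls+1}.$$
Since $\beta^l\le l!\,\epsilon^le^{\beta/\epsilon}$, (A2) implies $[(N^l\mathbf 1)_o]_s\le C_{s,\epsilon}\,\epsilon^l\,l!$ for every $\epsilon>0$.

Row $o$ of $X^l$ is supported on $\mathcal B_l(o)$. Use the Cauchy–Schwarz inequality, the bound on balls in (A2), and a sufficiently small $\epsilon$. For each $q\in(0,1]$ this gives
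$$\Big[\sum_j\big\|h^l(X^l)_{oj}/l!\big\|^q\Big]_s\le C2^{-l}, \tag{15}$$
uniformly in $m$ and in $h$ from any bounded subset of $\mathbb C$. The same bound holds for columns. It passes to the limit graphs by Fatou's lemma. Since $\sum_j(X^l)_{oj}=A^l$, part 1 follows.

The quantity $[\sum_j\|T_{1j}\|^q]_s$ is subadditive in $T$. By Minkowski's inequality, it is submultiplicative over independent factors with permutation invariant laws. The same holds for columns and for generations of the branching model. So (15) bounds all moments of $\sum_j\|P_{1j}\|^p$ and $Z_k(p)$ for $p\le1$. The case $p>1$ follows from $p=1$.

The matrix $P^{-1}$ is a product of the same kind with negative times, and
$$\|(H_{11})^{-1}\|\le\|(H^{-1})_{11}\|\le\Big(\sum_j\|(P^{-1})_{j1}\|\Big)^2.$$
This proves part 2 except for $M_k^{-1}$, which follows from part 3 and Fatou's lemma.

For part 3, replace each exponential by its Taylor polynomial of degree $r$. By (15) and telescoping, the errors in the statistics tend to zero in probability as $r\to\infty$. This holds uniformly in $m$, and also in the branching model. It therefore suffices to treat a fixed $r$.

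Let $J_0=\{1\}$, and let $J_l$ be the set of agents within distance $r$ of $J_{l-1}$ in the $l$-th graph. The set $J_{l-1}$ has bounded mean size and is independent of that graph. Given that it has $K$ elements, they occupy $K$ uniformly chosen distinct nodes. Two of their balls of radius $r$ meet with probability at most $K^2\mathbb E|\mathcal B_{2r}(o)|/(m-1)$. By (A3), these balls converge jointly to independent copies of the limit ball.

When the balls are disjoint at each of the $k$ steps, every block in the first row of the truncated product is the product along a single line of descent. This is the truncated branching model, and part 3 follows.

For part 4, note that $\|T\|\le\exp(c_0\bar h\max_i\beta_i)$. By (A2), for all $s,s'\ge1$,
$$\mathbb Ee^{s\max_id_i}\le\big(m\,\mathbb Ee^{ss'd_o}\big)^{1/s'}=O(m^{1/s'}).$$
Taking $s'$ large gives $\mathbb E\|H\|^2=O(\sqrt m)$. By permutation invariance,
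$$(m-1)\,\mathbb E\|H_{12}\|^2\le\mathbb E\sum_j\|H_{1j}\|^2\le n\,\mathbb E\|H\|^2.\qquad\square$$

**Proof of Lemma 2:** Fix a diagonal pair with $\Phi\ne0$, and drop the index $b$. Treat $h$ as a complex parameter and average over the type and the limit graph. By (15), the mean of any polynomial in the entries of $R_o(h)$ is entire. By (A3), $\bar\alpha=\mathbb E\mathcal L_{oo}>0$. The functions
$$F(h)=\frac{e^{hA}-I}h,\qquad F_1(h)=\frac{e^{hA}-\mathbb ER_o(h)}{h\bar\alpha},\qquad F_2(h)=\frac{\mathbb E\big[\det R_o(h)\,(e^{hA}-R_o(h))\big]}{h\bar\alpha}$$
are entire, with values $A$, $\Phi$ and $\Phi$ at $h=0$.

By Burnside's theorem, some $n^2$ words in $A$ and $\Phi$, allowing the empty word, form a basis of the $n\times n$ matrices. The determinant testing independence of the same words in $F(h)$ and $F_1(h)$ is entire and nonzero at $0$. Let $E$ consist of its zeros in $(0,\bar h]$ and those of $F_2$, collected over all pairs. This set is finite.

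Suppose $\mathbb P(h_1\notin E)>0$. A subspace that is almost surely invariant under all the $R_j$ is then invariant under $e^{hA}=\sum_jR_j$ and $\mathbb ER_o(h)$ for some $h\notin E$. It is thus invariant under $F(h)$ and $F_1(h)$, hence under every matrix, and so it is trivial. For $h\notin E$, $F_2(h)\ne0$ implies that with positive probability $R_o$ is invertible and differs from $\sum_jR_j$. This proves (A4).

For a scalar pair with gain $\gamma>0$, the first condition of (A4) is vacuous. On a finite graph, $W=e^{-\gamma h\mathcal L}$ is a Markov transition matrix. Considering paths with no jump and with one jump gives
$$W_{oo}\ge e^{-\gamma h\mathcal L_{oo}},\qquad1-W_{oo}\ge\gamma h\sum_{j\ne o}\alpha_{oj}e^{-\gamma h(\mathcal L_{oo}+\mathcal L_{jj})}.$$
By (15) and local convergence, these inequalities pass to the limit. Hence $0<W_{oo}<1$ whenever the root has an in-neighbor, which gives the second condition. $\square$

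## References

Belykh, I. V., Belykh, V. N. and Hasler, M. (2004). Blinking model and synchronization in small-world networks with a time-varying coupling. *Physica D*, 195, 188–206.

Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability*, 6, no. 23.

Bergh, J. and Löfström, J. (1976). *Interpolation Spaces: An Introduction*. Springer.

Buffet, E., Patrick, A. and Pulé, J. V. (1993). Directed polymers on trees: a martingale approach. *Journal of Physics A*, 26, 1823–1834.

Buraczewski, D., Damek, E., Guivarc'h, Y. and Mentemeier, S. (2014). On multidimensional Mandelbrot cascades. *Journal of Difference Equations and Applications*, 20, 1523–1567.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11, 107–111.

Cook, J. and Derrida, B. (1990). Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. *Journal of Statistical Physics*, 61, 961–986.

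Derrida, B., Evans, M. R. and Speer, E. R. (1993). Mean field theory of directed polymers with random complex weights. *Communications in Mathematical Physics*, 156, 221–244.

Fagnani, F. and Zampieri, S. (2008). Randomized consensus algorithms over large scale networks. *IEEE Journal on Selected Areas in Communications*, 26, 634–649.

Feng, D.-J. (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel Journal of Mathematics*, 170, 355–394.

Furstenberg, H. and Kifer, Y. (1983). Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 46, 12–32.

Hatano, Y. and Mesbahi, M. (2005). Agreement over random networks. *IEEE Transactions on Automatic Control*, 50, 1867–1872.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks*, Vol. 2. Cambridge University Press.

Jeter, R., Boateng, A., Porfiri, M. and Belykh, I. (2026). Rate-selective synchronization in switching networks: when timing meets structure. arXiv:2611.03355.

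Kingman, J. F. C. (1973). Subadditive ergodic theory. *Annals of Probability*, 1, 883–909.

Lyons, R. (1997). A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 217–221. Springer.

Ong, C. J. and Canyakmaz, I. (2022). Consensus of homogeneous agents with general linear dynamics under switching communication networks. arXiv:2201.07532.

Porfiri, M. (2011). A master stability function for stochastically coupled chaotic maps. *Europhysics Letters*, 96, 40014.

Scardovi, L. and Sepulchre, R. (2009). Synchronization in networks of identical linear systems. *Automatica*, 45, 2557–2562.

Stilwell, D. J., Bollt, E. M. and Roberson, D. G. (2006). Sufficient conditions for fast switching synchronization in time-varying network topologies. *SIAM Journal on Applied Dynamical Systems*, 5, 140–156.

Tahbaz-Salehi, A. and Jadbabaie, A. (2008). A necessary and sufficient condition for consensus over random networks. *IEEE Transactions on Automatic Control*, 53, 791–795.

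Zhang, Y. and Strogatz, S. H. (2021). Designing temporal networks that synchronize under resource constraints. *Nature Communications*, 12, 3273.
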